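# Minimax thresholds for attributing heterogeneous causal effects to covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analysis that finds treatment effect heterogeneity is usually followed by an attempt to say which covariates are responsible, for example through treatment effect variable importance measures (TE-VIMs). We determine how much heterogeneity this second step requires. For a $\gamma$-smooth conditional average treatment effect in $p$ covariates, we find the minimax exponents for five tasks: detecting heterogeneity, naming one effect modifier, screening all covariates, finding the most important one, and estimating the TE-VIMs. The five exponents coincide if and only if the covariates are known to be independent or $p\le4\gamma$. They are all different when $p>4\gamma+3$ and enough dependence is allowed. In particular, a randomised trial can establish heterogeneity with probability tending to one while no method can reliably name a single effect modifier. Over a range where consistent estimation fails, we also find the exact limit of the minimax error. The thresholds are attained by U-statistics of pseudo-outcomes, which remain consistent in settings where the conditional effect itself cannot be learned.

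## 1 Introduction

Let $\tau(x)\equiv E(Y^1-Y^0|X=x)$ be the conditional average treatment effect (CATE) of a binary exposure given $p$ covariates, and let $V\equiv\mathrm{var}\{\tau(X)\}$ be the variance of treatment effect (VTE) of Levy et al. (2021). For $s\subseteq\{1,\dots,p\}$, write $X_{-s}$ for the covariates outside $s$, and put $\tau_s(X)\equiv E\{\tau(X)|X_{-s}\}$. Building on Williamson et al. (2021), Hines et al. (2022) measure the importance of $s$ by
$$\Theta_s\equiv E[\{\tau(X)-\tau_s(X)\}^2],\qquad \Psi_s\equiv\Theta_s/V .$$
We abbreviate $\{j\}$ to $j$. Covariate $j$ is an *effect modifier* if $\Psi_j>0$, that is, if the CATE cannot be written without it.

Hines et al. recommend a two-stage analysis, in which the VTE is examined first and the TE-VIMs $\Psi_s$ are examined if heterogeneity is found. Their theory holds $V$ fixed and requires the CATE to be learned faster than $n^{-1/4}$. In their application, with twelve covariates, the evidence for a non-zero VTE is borderline. This raises a basic question. If a study is large enough for the first stage, is it large enough for the second?

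The answer depends on what is asked of the second stage. Suppose that the CATE is $\gamma$-smooth and that the dependence between covariates is bounded but unknown. Heterogeneity of size $V\ge n^{-r}$ can be detected when $r$ is below the classical exponent $r_D=4\gamma/(4\gamma+p)$. We show that the corresponding exponents for naming one modifier, screening, ranking and estimation are
$$r_N=r_D\wedge\frac{8\gamma}{4\gamma+3p-3},\quad r_S=r_D\wedge\frac{8\gamma}{4\gamma+3p-2},\quad r_R=r_D\wedge\frac{2\gamma}{p-1},\quad r_E=r_D\wedge\frac{2\gamma}{p}.\tag{1}$$

The naming threshold does not depend on any choice of importance measure. Under our assumptions heterogeneity implies that some covariate has importance bounded away from zero, yet finding any modifier can take polynomially more data than showing that one exists. Naming is also strictly easier than testing a prespecified covariate when $p>4\gamma+2$, and the optimal rule works by elimination.

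Section 2 states the results and gives the procedures. Section 3 illustrates the size of the gaps, and Section 4 discusses earlier work, adaptation and confounding. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivating the problem

We observe $n$ iid copies $z_1,\dots,z_n$ of $Z=(Y,A,X)$, with $|Y|\le1$, $A\in\{0,1\}$ and $X\in[0,1]^p$. Consistency, exchangeability and positivity are assumed, and $\|\cdot\|$ is the $L_2(P)$ norm. Let $\nu_j$ be the law of $X_j$ and let $\nu=\nu_1\times\dots\times\nu_p$. Fix $p\ge2$, $\gamma>0$, $\kappa\ge1$ and $B\ge4$.

**(A1)** Each $\nu_j$ has a density bounded by $B$, and $\nu_j([x-h,x+h])\ge h/B$ for all $x$ in its support and $0<h\le1$.

**(A2)** The density of $X$ with respect to $\nu$ lies in $[1/\kappa,\kappa]$.

**(A3)** Each $\tau_s$, including $\tau_\emptyset=\tau$, has a version that is a function of $x_{-s}$ in the Hölder ball of order $\gamma$ and radius $B$.

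Assumption (A1) is a marginal form of the strong density assumption (Audibert and Tsybakov, 2007), and it allows gaps in the support. Assumption (A2) bounds the copula density, so it rules out collinearity, and $\kappa=1$ means independence. Assumption (A3) takes the place of the learning rates that Hines et al. impose on $\tau$ and $\tau_s$.

Let $\mathcal P(v)$ be the set of laws that satisfy (A1)–(A3), have $P(A=1|X)=1/2$, and have either $V=0$ or $V\ge v$. A procedure reports either homogeneity or heterogeneity, and it loses 1 if this report is wrong. With a report of heterogeneity it also returns an answer. When that report is correct, the answer is scored as follows.

| Task | Answer | Loss |
|---|---|---|
| Detection | none | $0$ |
| Naming | a covariate $j$ | $1\{\Psi_j=0\}$ |
| Screening | a set of covariates | $1$ if a non-modifier is included, otherwise the largest omitted $\Psi_j$ (or $0$) |
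| Ranking | a top covariate $j$ | $\max_l\Psi_l-\Psi_j$ |
| Estimation | values $\hat\Psi_s\in[0,1]$ | $\max_s\lvert\hat\Psi_s-\Psi_s\rvert$ |

A task has *critical exponent* $r^*$ if its minimax risk over $\mathcal P(n^{-r})$ tends to zero for $0<r<r^*$ and stays bounded away from zero for $r>r^*$.

We define minimax risks in a randomised trial so that the lower bounds owe nothing to confounding. The upper bounds also hold for observational data, because they use the exposure only through a pseudo-outcome $\hat\varphi(Z)$ with the following property.

**(A4)** The function $\hat\varphi$ is uniformly bounded, is fixed or fitted on independent data, and satisfies $\|E\{\hat\varphi(Z)|X\}-\tau\|^2=o_P(v)$ uniformly over the model.

In the trial, $\hat\varphi(Z)=2(2A-1)Y$ has no error. For a bounded augmented inverse propensity weighted score, the double robustness condition of Hines et al. makes the squared error $o_P(1/n)$, which is more than we need.

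### 2.2 Minimax thresholds

**Theorem 1** *Detection has critical exponent $r_D$. If $\kappa=1$, so do the other four tasks. If $\kappa>1$, then screening, ranking and estimation have the critical exponents $r_S$, $r_R$ and $r_E$ in (1). There is a constant $\kappa_0(p)$ such that naming has critical exponent $r_N$ whenever $\kappa\ge\kappa_0(p)$.*

Thus the second stage never costs a larger power of the sample size if $\kappa=1$ or $p\le4\gamma$, and otherwise it can. For $p>4\gamma+3$,
$$r_D>r_N>r_S>r_R>r_E .$$
The minimax squared error for the CATE is no smaller in order than $n^{-2\gamma/(2\gamma+p)}$ (Stone, 1982), and $r_E>2\gamma/(2\gamma+p)$ for all $\gamma$ and $p$. There is therefore always a range in which every TE-VIM can be estimated consistently although the worst-case error of any CATE learner is not small relative to the VTE.

Some condition on $\kappa$ is needed for the naming result, since naming has exponent $r_D$ when $\kappa^2<1+1/p$ (Appendix A.3). The next theorem locates the naming threshold without logarithmic factors and shows how complete the failure is below it.

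**Theorem 2** *Let $p>4\gamma+3$ and $v^*=n^{-8\gamma/(4\gamma+3p-3)}$.*

*(i) If $v/v^*\to\infty$, the minimax naming risk over $\mathcal P(v)$ tends to zero.*

*(ii) For each $\eta\in(0,1)$ there is $\kappa_0(p,\eta)$ with the following property. If $\kappa\ge\kappa_0(p,\eta)$ and $v/v^*\to0$, there are $p$ priors on $\{P\in\mathcal P(v):V\ge v\}$ such that, under the $j$th,*
$$\Psi_j=0,\qquad \Psi_l\ge1-\eta\quad\text{for all }l\ne j,$$
*and the total variation distances between the $p$ induced laws of the sample tend to zero.*

Since $v^*$ is polynomially larger than $n^{-r_D}$, part (ii) covers a range in which heterogeneity is detected with probability tending to one. Averaged over these priors, any naming rule errs with probability at least $1/p-o(1)$, which is the error of a random guess.

Part (ii) also constrains confidence intervals. Suppose that an interval for $\Psi_j$ has coverage $1-\alpha$ throughout the model. Under a prior $l\ne j$ it must cover the truth, and it must cover zero almost as often as it does under prior $j$. It therefore contains all of $[0,1-\eta]$ with probability at least $1-2\alpha-o(1)$.

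Just beyond $r_E$ the TE-VIMs can be partly recovered, and the unavoidable error has a closed form.

**Theorem 3** *Let $\kappa>1$, let $s$ be a non-empty proper subset of the covariates, and let*
$$\frac{2\gamma}{p}<r<r_D\wedge\frac{2\gamma}{p-|s|}.$$
*Suppose that $(1-2r)/\{rp/(2\gamma)-1\}$ is not an integer, and let $k\ge1$ be its integer part. Then*
$$\lim_{n\to\infty}\ \inf_{\hat\Psi_s}\ \sup_{P\in\mathcal P(n^{-r}),\,V>0}E|\hat\Psi_s-\Psi_s|=\frac12\left(\frac{\kappa-1}{\kappa+1}\right)^k .$$

### 2.3 Proposed algorithms

Split the sample in half. Use the first half to cut each covariate into $L$ bins at its empirical quantiles. When $v=n^{-r}$ we take $L=\lceil v^{-1/(2\gamma)}\log n\rceil$. Let $R$ be $\hat\varphi(Z)$ minus the mean of $\hat\varphi$ in the first half.

Write $x\sim_sx'$ if $x$ and $x'$ share a bin for every covariate outside $s$. This relation has $M_s=L^{p-|s|}$ classes. We call the $K=L^p$ classes of $\sim_\emptyset$ *cells*, and the $M=L^{p-1}$ classes of $\sim_j$ *$j$-lines*. Conditionally on the first half, define
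$$d_s(x)\equiv M_sP(X\sim_sx),\qquad\theta_s(x)\equiv E(R|X\sim_sx).$$
Here $\theta_s$ approximates the centred $\tau_s$, and $d_s$ is an unknown weight caused by dependence between covariates.

Put $J_s(i,i')=M_s1\{x_i\sim_sx_{i'}\}$, and let $\mathbb U$ average over ordered tuples of distinct observations in the second half. We use
$$\begin{aligned}
\hat D&=\mathbb U[J_\emptyset(1,2)R_1R_2],\\
\hat S_j&=\mathbb U[J_j(1,2)J_\emptyset(2,3)J_j(3,4)(R_2-R_1)(R_3-R_4)],\\
\hat T_j&=\mathbb U[J_1(1,2)J_j(2,3)J_1(3,4)(R_2-R_3)(R_1-R_4)]\qquad(j\ge2).
\end{aligned}$$
With $X'$ an independent copy of $X$, their conditional means are
$$\begin{gathered}
D=E(d_\emptyset\theta_\emptyset^2),\qquad S_j=E\{d_\emptyset d_j^2(\theta_\emptyset-\theta_j)^2\},\qquad T_j=\mathcal E_j(\theta_\emptyset,\theta_1),\\
\mathcal E_j(f,g)\equiv E\big[M1\{X\sim_jX'\}d_1(X)d_1(X')\{f(X)-f(X')\}\{g(X)-g(X')\}\big].
\end{gathered}\tag{2}$$

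The statistic $\hat T_j$ never needs two observations in one cell, which is why it improves on $\hat S_j$. Its mean is negligible if $j$ is not a modifier. If covariate 1 is not a modifier, then $\theta_1\approx\theta_\emptyset$ and some $T_j$ must be large. So a large $\hat T_j$ identifies $j$ as a modifier, and the absence of any large value identifies covariate 1.

For ranking and estimation the weights $d_s$ must be removed. Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, transplanted to $[1/\kappa,\kappa]$, and put $w_m=1-\mathcal T_m/\mathcal T_m(0)$. Then $w_m(0)=0$, and on $[1/\kappa,\kappa]$,
$$|w_m-1|\le e_m\equiv\frac1{|\mathcal T_m(0)|}=\frac{2q^m}{1+q^{2m}},\qquad q\equiv\frac{\kappa-1}{\kappa+1}.\tag{3}$$
When $\kappa=1$, take $w_m(x)=x$ and $e_m=0$. Define
$$V_s\equiv E\{w_m(d_s)\theta_s^2\}=E\{w_m(d_s)\theta_s\theta_\emptyset\},\qquad G_s\equiv E[w_k(d_\emptyset)\{\theta_\emptyset-w_m(d_s)\theta_s\}^2].$$

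Both quantities have unbiased estimators. Given the cell of $x_1$, the factors $J_s(1,i)$, $J_s(1,i)R_i$ and $R_1$ have means $d_s$, $d_s\theta_s$ and $\theta_\emptyset$. After expanding the polynomials, each monomial is the mean of a product of such factors, with distinct indices $i$ and exactly two $R$'s. Applying $\mathbb U$ gives $\hat V_s$ and $\hat G_s$. For $s\neq\emptyset$, each product in $\hat G_s$ has at most $k$ factors $J_\emptyset$.

**Algorithm 1**

1. *Detection.* If $\hat D\le v/(4\kappa)$, report homogeneity and stop.
2. *Naming.* If $\max_{j\ge2}\hat T_j>\hat D/(16p\kappa^6)$, name the maximiser. Otherwise name covariate 1.
3. *Screening.* Select those $j$ with $\hat S_j>\eta\hat D$, for a small $\eta>0$.
4. *Ranking.* Return the $j$ that minimises $\hat V_j$, for a large $m$.
5. *Estimation.* Return $1-\hat V_s/\hat V_\emptyset$, truncated to $[0,1]$.

In the range of Theorem 3 we instead truncate $\hat G_s$ and $\hat V_s$ below at zero, set $0/0=0$, and return
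$$\hat\Psi_s=\frac12\left\{\frac{\hat G_s}{\hat G_s+(1+e_k)\hat V_s}+\frac{\hat G_s}{\hat G_s+(1-e_k)\hat V_s}\right\}.\tag{4}$$

## 3 Numerical illustration

A task with critical exponent $r^*$ needs $n=v^{-1/r^*+o(1)}$ observations. The table gives $1/r^*$ for $p=12$, with $\kappa\ge\kappa_0(p)$. These are worst-case asymptotic exponents, and they are not statements about a particular trial.

| $\gamma$ | Detection | Naming | Screening | Ranking | Estimation | Learning the CATE |
|---|---|---|---|---|---|---|
| 1 | 4 | 4.625 | 4.75 | 5.5 | 6 | 7 |
| 2 | 2.5 | 2.5625 | 2.625 | 2.75 | 3 | 4 |
| 3 | 2 | 2 | 2 | 2 | 2 | 3 |

For Theorem 3, take $\gamma=1$, $\kappa=3$ and $|s|=4$. The limiting error is $1/4$ for $3/14<r<1/4$, then $1/8$ for $1/5<r<3/14$, and then $1/16$ for $5/26<r<1/5$. Infinitely many further steps accumulate at $r_E=1/6$.

## 4 Related work and extensions

The exponent $r_D$ is classical in regression (see Ingster and Sapatinas, 2009), and we claim no novelty for it. Minimax theory for the CATE itself is developed by Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026). Recent methods for testing heterogeneity or selecting modifiers include Yu (2026), Owusu (2026) and Bargagli-Stoffi and Melikechi (2026). We are not aware of earlier lower bounds that separate the attribution tasks above from detection.

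The closest testing result is that of Lundborg et al. (2024). They test zero importance in regression at the rate $n^{-r_D}$, under additional smoothness conditions on the covariate law. Theorem 1 shows that (A1)–(A3) alone do not permit this rate when $\kappa>1$ and $p>4\gamma+2$. Comminges and Dalalyan (2012) study variable selection with a known design density. Our $\hat S_j$ is a binned form of the statistics of Fan and Li (1996) and Lavergne and Vuong (2000). Four-point statistics are also central to conditional independence testing (Canonne et al., 2018; Neykov et al., 2021). To our knowledge, the statistic $\hat T_j$ and the construction behind Theorem 2(ii) are new.

Correcting for an unknown design by higher-order U-statistics follows Robins et al. (2008). Kong and Valiant (2018) use polynomial approximation for this purpose when estimating explained variance in linear models, with an error that decays geometrically in the degree. Theorem 3 is a nonparametric counterpart for a ratio, with an exact constant. The duality between polynomial approximation and moment matching is standard (see Wu and Yang, 2019). Lemma 3 reweights a prior to cancel a normalising constant and then factorises over connected components. Aronow and Lopatto (2026) use both devices in a Poisson sampling model.

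Algorithm 1 can be made adaptive to $\gamma$ and $r$, when the squared error in (A4) is $O_P(1/n)$. The rule is to use the finest grid on which $\hat D$ clearly exceeds the noise level of the task. Also, $o_P(v)$ in (A4) cannot be relaxed to $O_P(v)$, even for detection. Appendix C proves both claims.

## 5 Conclusion

With dependent covariates and limited smoothness, evidence of heterogeneity need not carry any information about its source. We have determined when this happens and how much more data each form of attribution requires.

Some questions remain. We have not found the naming exponent for intermediate $\kappa$, or treated the critical values $r=r^*$. Our least favourable designs have gaps in their support, as do those of Shen et al. (2020) and Kennedy et al. (2024). We do not know whether every exponent is unchanged when the density must be bounded below on the whole cube.

## A Upper bounds

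Constants $c$ and $C$ do not depend on $n$, $L$ or $P$, and all $o_P$ statements are uniform over the model.

### A.1 The approximation error

**Lemma 1** *Suppose that every bin has marginal probability at most $2/L$. If $g$ lies in the Hölder ball, $h\le1$ and $Lh\ge8B$, then*
$$E[\mathrm{var}\{g(X)|\text{cell of }X\}]\le C\left[h^{2\gamma}+\frac{\mathrm{var}\{g(X)\}}{Lh}\right].$$

*Proof.* Both variances are minima of squared distances, so by (A2) we may suppose that $X\sim\nu$. We may also centre $g$.

In the support of each $\nu_j$ choose a maximal $h$-separated set, and form its Voronoi intervals. By (A1) each such interval $I$ has mass at least $h/(2B)$, and its support points lie within $h$ of its centre $x_I$. On each product of these intervals, let $g_0$ be the Taylor polynomial of $g$ of degree $\lceil\gamma\rceil-1$ about the centre. Then $\|g-g_0\|\le Ch^\gamma$.

Let $\psi$ be a univariate polynomial of at most that degree, and let $|\psi|_I$ be its maximum modulus on $[x_I-h,x_I+h]$. Its total variation there is at most $C|\psi|_I$. By the Remez inequality, the part of this interval where $|\psi|<c|\psi|_I$ has length at most $h/(4B^2)$ for small $c$, and so has mass at most $h/(4B)$. Hence
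$$|\psi|_I^2\le Ch^{-1}\int_I\psi^2d\nu_j .$$

Fix $x_{-j}$, so that $g_0$ is a polynomial $\psi_I$ in $x_j$ on each $I$. A bin has less mass than any $I$, so it meets at most two of them. The squared oscillations of $g_0$ over the bins, taken on the support, therefore sum to at most $C\sum_I|\psi_I|_I^2\le Ch^{-1}\int g_0^2d\nu_j$. Multiplying by $2/L$ and integrating over $x_{-j}$ gives
$$E\{\mathrm{var}(g_0|X_{-j},\text{ bin of }X_j)\}\le C\|g_0\|^2/(Lh).$$
Apply the Efron–Stein inequality within each cell, and use $\|g-g_0\|\le Ch^\gamma$ to return to $g$. ∎

Each bin mass is a sum of about $n/(2L)$ uniform spacings. If $L\le n/\log^2n$, Chernoff's bound shows that all bin masses are $\{1+o_P(1)\}/L$. By (A2),
$$1/\kappa-o_P(1)\le d_s\le\kappa+o_P(1).\tag{5}$$
We work on the event that all bin masses are at most $2/L$ and $1/(2\kappa)\le d_s\le2\kappa$.

Suppose also that $Lv^{1/(2\gamma)}\to\infty$ and $nv\to\infty$. Apply Lemma 1 to $\tau_s$ and the covariates outside $s$, with $h^2=v^{1/(2\gamma)}/L$. Using (A4) and the $O_P(n^{-1/2})$ error in the centring of $R$, we obtain
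$$\|\theta_s-[\tau_s-E\{\tau(X)\}]\|^2=o_P(V\vee v)\quad\text{for every }s.\tag{6}$$

### A.2 The variance

Each of our statistics is a fixed linear combination of *tree statistics* $\mathbb U[R_aR_bW]$. Here $a\ne b$ are vertices of a tree, and $W$ is a product of factors $J_{s_e}$, one for each edge $e$.

**Lemma 2** *Conditionally on the first half, a tree statistic has variance at most $C(\|\theta_\emptyset\|^2/n+N^2)$, where*
$$N^2\equiv\frac1n\max_{F}\prod_{e\in F}\frac{M_{s_e}}{n}$$
*and $F$ ranges over non-empty sets of edges.*

*Proof.* For a set $I$ of vertices, let $H_I$ and $W_I$ be the conditional means of $R_aR_bW$ and $W$ given the observations in $I$. Hoeffding's formula bounds the variance by $C\sum_{I\ne\emptyset}n^{-|I|}E(H_I^2)$.

Delete a set $F$ of $|I|-1$ edges so that each remaining component contains one vertex of $I$. Bound each deleted factor by $M_{s_e}$, and integrate the others out from the leaves using $d_s\le2\kappa$. This gives $W_I\le C\prod_FM_{s_e}$. Also $E(W)\le C$. Thus $E(H_I^2)\le CE(W_I^2)\le C\prod_FM_{s_e}$, which handles $|I|\ge2$.

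If $|I|=1$, we may suppose that $a\notin I$. Since $W$ depends only on cells, $R_a$ can be replaced by $\theta_\emptyset(x_a)$ in $H_I$. The Cauchy–Schwarz inequality and $W_I\le C$ then give $E(H_I^2)\le CE\{W\theta_\emptyset(x_a)^2\}\le C\|\theta_\emptyset\|^2$. ∎

### A.3 Upper bounds in Theorems 1–3

Lemma 2 gives the following bounds for the statistics used in each task, including $\hat D$.

| Task | Bound on $N^2$ |
|---|---|
| Detection | $K/n^2$ |
| Naming | $K/n^2\vee M^3/n^4$ |
| Screening | $K/n^2\vee KM^2/n^4$ |
| Ranking | $K/n^2$, provided $M\le n$ |
| Estimation | $K/n^2$, provided $K\le n$ |

Substitute $L=n^{r/(2\gamma)+o(1)}$. In each row, $N=o(v)$ and the proviso holds when $r$ is below the claimed exponent. For Theorem 2(i) we may decrease $v$ so that $v\le v^*\log n$, since this enlarges the model. Letting $Lv^{1/(2\gamma)}\to\infty$ slowly again gives $N=o(v)$.

In every case $L^2\le K=o(n^2v^2)$, so (5) and (6) apply. Each statistic therefore equals its conditional mean up to $o_P(V\vee v)$. Since the losses are bounded, it remains to examine these means.

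*Detection.* If $V=0$ then $\hat D=o_P(v)$. If $V\ge v$ then $\hat D/V\in[1/(2\kappa),2\kappa]$ with probability tending to one. Step 1 is therefore consistent, and we assume $V\ge v$ from now on.

*Naming.* By (A2) and the Efron–Stein inequality,
$$V\le\kappa\,\mathrm{var}_\nu(\tau)\le\kappa\sum_jE_\nu\{\mathrm{var}_\nu(\tau|X_{-j})\}\le\kappa^2\sum_j\Theta_j,\qquad\text{so}\quad\max_j\Psi_j\ge\frac1{p\kappa^2}.\tag{7}$$
The form $\mathcal E_j$ in (2) is positive semidefinite. Moreover $\mathcal E_j(g,g)$ lies between $1/(4\kappa^3)$ and $16\kappa^3$ times $E\{\mathrm{var}(g|j\text{-line})\}$. By the Cauchy–Schwarz inequality,
$$|T_j|\le C\|\theta_\emptyset-\theta_j\|\,\|\theta_\emptyset\|,\qquad|T_j-\mathcal E_j(\theta_\emptyset,\theta_\emptyset)|\le C\|\theta_\emptyset-\theta_1\|\,\|\theta_\emptyset\|.$$

If $j\ge2$ and $\Theta_j=0$, the first bound and (6) give $\hat T_j=o_P(V)$. So $j$ is named with vanishing probability. If $\Theta_1=0$, the second bound, (6) and (7) give
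$$\max_j\hat T_j\ge V/(4p\kappa^5)-o_P(V).$$
The threshold in Step 2 is at most $V/(8p\kappa^5)$ with probability tending to one. So covariate 1 is then named with vanishing probability.

*Screening.* By (2) and (6), $\hat S_j$ lies between $\Theta_j/(8\kappa^3)$ and $8\kappa^3\Theta_j$, up to $o_P(V)$. Non-modifiers are selected with vanishing probability, and each omitted covariate has $\Psi_j\le16\kappa^4\eta+o_P(1)$. Since $\eta$ is arbitrary, the minimax risk tends to zero.

*Ranking and estimation.* By (3), (5) and (6), $|\hat V_s-(V-\Theta_s)|\le e_mV+o_P(V)$. Both losses are $O(e_m)+o_P(1)$, and $m$ is arbitrary.

*Weak dependence.* If $\kappa=1$, each $\hat V_s$ has a single edge, so no proviso is needed and estimation is consistent for $r<r_D$. Thresholding or maximising the estimates solves the other tasks, by (7).

If $\kappa^2<1+1/p$, take $m=1$, so that $\hat V_j$ has a single edge and $V_j$ is a fixed positive multiple of $E(d_j\theta_j^2)$. Up to $o_P(V)$, this expectation is at least $V/\kappa$ for a non-modifier, while (7) shows that its minimum over $j$ is at most $(\kappa^2-1/p)V/\kappa$. The minimiser of $\hat V_j$ therefore names a modifier for all $r<r_D$.

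*Theorem 3.* Here $M_s\le n\le K$. The statistics $\hat G_s$ and $\hat V_s$ have $N^2\le n^{-1}(K/n)^k$, which is $o(v^2)$ by the definition of $k$. Up to errors of order $\{O(e_m)+o_P(1)\}V$, we therefore have
$$\hat V_s=V-\Theta_s,\qquad\hat G_s=u\Theta_s\quad\text{for some }u\in[1-e_k,1+e_k].$$
Up to $O(e_m)+o_P(1)$, it follows that $\Psi_s=\hat G_s/(\hat G_s+u\hat V_s)$, which lies between the two fractions in (4). The distance between those fractions is at most
$$\sup_{x\ge0}\left(\frac{x}{x+1-e_k}-\frac{x}{x+1+e_k}\right)=\frac{\sqrt{1+e_k}-\sqrt{1-e_k}}{\sqrt{1+e_k}+\sqrt{1-e_k}}=q^k.\tag{8}$$
The limiting risk is thus at most $q^k/2+O(e_m)$, and $m$ is arbitrary. ∎

## B Lower bounds

### B.1 A family of trials

Let $\rho=C_1\sqrt v$ and $L=2\lfloor c_1v^{-1/(2\gamma)}\rfloor$. Divide each axis into $L$ equal intervals and keep the middle half of each. The products of these pieces are now the cells, indexed by $c\in\{1,\dots,L\}^p$. Lines, classes, $K$, $M$ and $M_s$ are defined as before.

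Given arrays $f_c>0$ and $|t_c|\le1$, put $\bar f=K^{-1}\sum_cf_c$. Let $X$ fall in cell $c$ with probability $f_c/(K\bar f)$, uniformly within the cell. Let $\xi\in\{-1,1\}$ have conditional mean $\rho t_c$. Let $A$ be an independent fair coin, and put $Y=(2A-1)\xi$. Then $\tau=2\rho t_c$ on cell $c$, and the cells and values of $\xi$ are sufficient.

Each $\tau_s$ is constant on the $s$-classes and bounded by $2\rho$. Extending it across the gaps with smooth bumps gives Hölder norm at most $C\rho L^\gamma$. In each construction below, $V/\rho^2$ has a positive limit. We choose $C_1$ so that $V\ge v$ with probability tending to one, and then $c_1$ so that (A3) holds.

Call $\{c:c_j=i\}$ a *slice*. Suppose that all slice averages of $f$ are $1+o(1)$. Then the marginals are nearly uniform on the retained intervals, so (A1) holds. The copula density is $f_c\{1+o(1)\}$, so (A2) holds if $f$ takes values in a fixed compact subset of $(1/\kappa,\kappa)$.

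For detection, take $f\equiv1$, which satisfies (A2) for every $\kappa\ge1$. Compare $t\equiv0$ with independent random signs $t_c$. If $t'$ is an independent copy of $t$, the usual calculation gives
$$1+\chi^2=E\Big(1+\rho^2K^{-1}\sum_ct_ct'_c\Big)^n\le\exp\{n^2\rho^4/(2K)\}.$$
This tends to one when $r>r_D$. Every task includes detection, so no critical exponent exceeds $r_D$.

### B.2 Comparing priors

Choose a non-empty family $\mathcal S\subseteq\{\emptyset,\{1\},\dots,\{p\}\}$. For each $s\in\mathcal S$, attach an independent latent variable to every $s$-class, with a law that depends only on $s$. A cell *sees* the latent variables of the classes that contain it.

Let $f_c$ be a fixed function of the variables seen by $c$, with mean one and bounded away from zero and infinity. Under hypothesis $h$, let $t_c^h$ be a fixed function of those variables and of the signs $(-1)^{c_j}$. The array $f$ is the same under all hypotheses. The *prior* is the law of the latent variables, reweighted in proportion to $\bar f^{\,n}$.

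Consider a list of cells $c(1),\dots,c(m)$, with repeats allowed. Call it *connected* if the graph joining entries that see a common latent variable is connected. For a set $T$ of *marked* entries, put
$$\mu_h(T)\equiv E\Big\{\prod_{i=1}^mf_{c(i)}\prod_{i\in T}t^h_{c(i)}\Big\},$$
where the expectation is under the unweighted law. Call the list *matched* if $\mu_h(T)$ is free of $h$ for every $T$.

**Lemma 3** *Let $M_*=\min_{s\in\mathcal S}M_s$. Suppose that $M_*\ge L^2$, $n=o(M_*)$ and $\rho\le1/2$, and that $\mu_h(T)$ is free of $h$ whenever $|T|=1$.*

*(a) If all connected lists of length at most $J$ are matched, the squared Hellinger distances between the induced laws of the sample are $O\{n\rho^4(n/M_*)^J\}$. If all connected lists without a repeated cell are also matched, they are $O\{n\rho^4(n/K)(n/M_*)^{J-1}\}$.*

*(b) Under the prior, all slice averages of $f$ are $1+o_P(1)$, uniformly. Moreover $V/\rho^2$ and $\Theta_s/\rho^2$ have the same limits in probability as under the unweighted law.*

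*Proof.* (a) The reweighting cancels the normalising constant. The joint law of the latent variables and the observed cells is therefore proportional to the unweighted law times $\prod_{i\le n}f_{c(i)}$. So the law of the observed cells is free of $h$. Given those cells, the values of $\xi$ are independent across connected components.

On a component of size $m$, their mass function at $y\in\{-1,1\}^m$ is
$$2^{-m}\sum_T\rho^{|T|}\frac{\mu_h(T)}{\mu_h(\emptyset)}\prod_{i\in T}y_i .$$
This is at least $4^{-m}$, since it is a mixture of products of terms $(1\pm\rho t)/2$. The terms with $|T|\le1$ are free of $h$, and $|\mu_h(T)|\le\mu_h(\emptyset)$. By Parseval's identity, the $\chi^2$ distance between two hypotheses on the component is at most $4^{m+1}\rho^4$. It is zero if the component is matched.

Squared Hellinger distance is bounded by $\chi^2$ and is subadditive over independent components. Given the latent variables, the cells are iid with probabilities at most $C/K$. Counting spanning trees, the expected number of connected $m$-subsets of the sample is at most
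$$\binom nm m^{m-2}(C/M_*)^{m-1}\le n(C'n/M_*)^{m-1}.$$
Multiply by $4^{m+1}\rho^4$ and sum over $m>J$ to obtain the first bound. A connected subset with a repeated cell has a spanning tree with an edge inside one cell. That edge has probability at most $C/K$, which gives the second bound.

(b) Given the observed cells, the latent variables that no observation sees keep their original independent law. Redrawing the others therefore produces an array with the unweighted law. We bound the fraction of the slice $\{c_j=i\}$ affected by this redrawing.

Each $j$-line meets the slice in one cell, so redrawn $j$-lines affect a fraction at most $n/M_*$. Any other class that meets the slice lies inside it, and occupies a fraction at most $L/M_*$. With probability tending to one, every slice contains $O(n/L+\log L)$ observations. The affected fraction is thus $O\{(n+L\log L)/M_*\}=o(1)$ in every slice.

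Under the unweighted law, a slice average has mean one. Its bounded differences are $O(1/L)$ and sum to $O(1)$. McDiarmid's inequality and a union bound over the $pL$ slices prove the first claim.

Finally, $\bar f\,\Theta_s/(4\rho^2)$ is the minimum of $K^{-1}\sum_cf_c(t_c-g_c)^2$ over arrays $|g|\le1$ that are constant on $s$-classes. This changes by $o(1)$ when a fraction $o(1)$ of the cells changes. Taking $s$ to be the full set covers $V$. ∎

The unweighted limits follow from the law of large numbers. Weight the variables seen by one cell by $f$, and treat the signs $(-1)^{c_j}$ as independent and uniform. Then $V/(4\rho^2)$ tends to the variance of $t$. Likewise $\Theta_s/(4\rho^2)$ tends to the mean conditional variance of $t$ given the variables that are constant on an $s$-class. In each use below, the cells of such a class are conditionally independent given those variables.

We may condition each prior on the event that the trial lies in $\mathcal P(v)$ and the estimands are close to their limits. This changes total variation distances by $o(1)$.

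### B.3 Naming

We construct $p$ hypotheses under which every connected list of at most three cells is matched. Let $\Omega$ be a finite set carrying functions $d$ and $t$, and let $\Pi$ be an exchangeable law for $(\omega_1,\dots,\omega_p)\in\Omega^p$. Put $g(\omega)=E_\Pi\{t(\omega_2)|\omega_1=\omega\}$. In this subsection $d_i$, $t_i$ and $g_i$ denote values at $\omega_i$, and $\Pi[\cdot]$ denotes integration. Define $\Delta=(\Delta_0,\dots,\Delta_4)$ by
$$\begin{gathered}
\Delta_0=\Pi[d_1(t_1^2-g_1^2)],\qquad\Delta_1=\Pi[d_1^2(t_1^2-g_1^2)],\\
\Delta_2=\Pi[d_1d_2t_1(t_1-g_2)],\qquad\Delta_3=\Pi[d_1d_2g_2(t_1-g_1)],\qquad\Delta_4=\Pi[d_1d_2g_2(t_1-t_3)].
\end{gathered}$$

**Lemma 4** *Let $p\ge3$ and $\eta>0$. There exist $\Omega$, $d>0$, $t$, $\Pi$ and an exchangeable finite measure $Q$, with $\Pi$ and $Q$ positive at every point of $\Omega^p$, such that:*

*(i) $\Delta=0$;*

*(ii) $Q[d_1(t_1^2-t_2^2)]=Q[d_1(t_1^2-g_1t_2)]=0$;*

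*(iii) some involution of $\Omega$, applied to all coordinates, preserves $\Pi$, $Q$ and $d$, and changes the sign of $t$;*

*(iv) $\Pi[g_1^2]<\eta\,\Pi[t_1^2]$.*

*Proof.* Call $(\Omega,d,t,\Pi)$ a *block* if each element of $\Omega$ has positive marginal probability. The law of a block need not charge all of $\Omega^p$.

*Step 1: the vectors $\Delta$ of blocks with $d>0$ positively span $\mathbb R^5$.* If not, some $\beta\ne0$ satisfies $\beta\cdot\Delta\ge0$ for all such blocks. By continuity this extends to $d\ge0$. Adding a constant $z$ to $t$ also adds $z$ to $g$, and changes $\Delta$ to $\Delta+z\Delta'$, where
$$\Delta'_0=2\Pi[d_1(t_1-g_1)],\qquad\Delta'_1=2\Pi[d_1^2(t_1-g_1)],$$
$$\Delta'_2=\Delta'_3=\Pi[d_1d_2(t_1-g_1)],\qquad\Delta'_4=\Pi[d_1d_2(t_1-t_3)].$$
Since $z$ is arbitrary, $\beta\cdot\Delta'=0$ for every block with $d\ge0$.

First let $\Pi$ be the law of a random permutation of $(u,o,\dots,o)$, with $d(u)=x$, $t(u)=1$ and $d(o)=t(o)=0$. Then $\Delta'=(2x/p,2x^2/p,0,0,0)$ for all $x\ge0$. Hence $\beta_0=\beta_1=0$.

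Next let $\Pi$ be an equal mixture of random permutations of
$$(u,u',o,\dots,o),\qquad(u,b,\dots,b),\qquad(u',b',\dots,b').$$
Set $d=1$ and $t=0$ on $\{u,u'\}$, and $d=0$ elsewhere. By choosing $t(o)$, $t(b)$ and $t(b')$, we can give $t(o)$, $g(u)$ and $g(u')$ arbitrary values. With $\alpha=\Pi[d_1d_2]>0$,
$$\Delta'_2=\Delta'_3=-\alpha\{g(u)+g(u')\}/2,\qquad\Delta'_4=-\alpha\,t(o).$$
Thus $\beta_2+\beta_3=0$ and $\beta_4=0$. For the same block, $\Delta_2=0$, while $\Delta_3=-\alpha g(u)g(u')$ takes both signs. The inequality $\beta\cdot\Delta\ge0$ now forces $\beta_3=0$. So $\beta=0$, a contradiction.

*Step 2: joining blocks.* Take finitely many blocks with $d>0$ whose vectors positively span $\mathbb R^5$. Add two auxiliary blocks, one for each $z\in\{0,2\}$. Each is a random permutation of $(u,o,\dots,o)$ with $d(u)=t(u)=1$, $d(o)=2$ and $t(o)=z$.

Replace every block by an equal mixture of itself and a disjoint copy with $t$ negated. This leaves $\Delta$ unchanged. Denote the resulting laws and vectors by $\Pi^{(i)}$ and $\Delta^{(i)}$. Since $-\sum_i\Delta^{(i)}$ is a non-negative combination of the $\Delta^{(i)}$, there are strictly positive weights $w^0_i$ with $\sum_iw^0_i\Delta^{(i)}=0$. We may scale these weights to be as small as we like.

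Let $\Pi^{(0)}$ be the law of $p$ independent uniform signs, on two new elements with $t=\pm1$ and $d=\delta$. Let $\Omega$ be the disjoint union of all these sets, and consider the unnormalised measure
$$\Pi=\Pi^{(0)}+\sum_iw_i\Pi^{(i)}+\epsilon\cdot(\text{counting measure on }\Omega^p).$$
Its vector $\Delta(w,\delta,\epsilon)$ is smooth near $(w^0,0,0)$, because the marginal masses in the denominator of $g$ are positive there. Also $\Delta(w,0,0)=\sum_iw_i\Delta^{(i)}$, which vanishes at $w^0$ and has a derivative of rank five.

By the implicit function theorem, for all small $\delta,\epsilon>0$ there are positive weights near $w^0$ with $\Delta=0$. Normalising $\Pi$ gives (i). The involution exchanges the two copies of each block and the two signs. When $w^0$ and $\epsilon$ are small, $\Pi[g_1^2]$ is near zero and $\Pi[t_1^2]$ is near one, which gives (iv).

*Step 3: choosing $Q$.* For a tuple in $\Omega^p$, let $\Gamma\in\mathbb R^2$ be the average, over its permutations, of the two integrands in (ii). When $\epsilon=0$ the auxiliary blocks have $g(u)=z$. Hence $\Gamma(u,\dots,u)=(0,1-z)$, and the first coordinate of $\Gamma(u,o,\dots,o)$ is $(z^2-1)/p$.

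For $z=0,2$ these four vectors positively span $\mathbb R^2$, and they continue to do so for small $\epsilon$. As in Step 2, some strictly positive measure $Q$ has $Q[\Gamma]=0$. The function $\Gamma$ is invariant under permutations and the involution, so averaging $Q$ over these gives (ii) and (iii). ∎

*Proof of Theorem 2(ii).* The conclusions of Lemma 4 are unaffected by rescaling $t$, $d$ or $Q$. Scale $t$ so that $|t|\le1$. Scale $d$ so that $\lambda(\omega)\equiv\Pi(\omega_1=\omega)/d(\omega)$ is a probability law. Let $F$ and $F_2$ be the densities of $\Pi$ and $Q$ with respect to $\lambda^p$, and scale $Q$ so that $b\equiv F_2/F^2-1>0$.

Attach a variable with law $\lambda$ to every line, so that a cell sees $(\omega_1,\dots,\omega_p)$. Using a further uniform variable attached to the cell, set
$$f=\begin{cases}F/2&\text{with probability }4b/(1+4b),\\ F(1+2b)&\text{otherwise.}\end{cases}$$
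Given the line variables, $f$ has mean $F$ and second moment $F_2$. Its conditional law is invariant under permutations and the involution. Under hypothesis $h\in\{1,\dots,p\}$, take $t^h_c=t(\omega_h)$.

By (iii), $\mu_h(T)=0$ when $|T|$ is odd. For lists of length at most three, it remains to check $|T|=2$. Put $m_j=t_j$ if $j=h$, and $m_j=g_j$ otherwise. Suppose that an entry shares only its $j$-line with the rest of the list. Integrating out its other variables leaves the factor $d_j$ if it is unmarked, and $d_jm_j$ if it is marked.

Three distinct connected cells either lie on one line or form a *corner*, in which a middle cell shares its $j$-line with one end and its $l$-line with the other, for $j\ne l$. The two ends differ in two coordinates, so they share no line. The following cases are therefore exhaustive.

| List | Marked entries | $\mu_h(T)$ | Free of $h$ by |
|---|---|---|---|
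| one cell, $i=2,3$ times | any two | $E(f^it_h^2)$ | exchangeability |
| two distinct cells on a $j$-line | both | $\Pi[d_jm_j^2]$ | $\Delta_0=0$ |
| three distinct cells on a $j$-line | any two | $\Pi[d_j^2m_j^2]$ | $\Delta_1=0$ |
| corner | both ends | $\Pi[d_jd_lm_jm_l]$ | $\Delta_3=0$ |
| corner | middle and $j$-end | $\Pi[d_jd_lm_jt_h]$ | $\Delta_2=\Delta_4=0$ |
| repeated cell and another on its $j$-line | both repeats | $Q[d_jt_h^2]$ | (ii) |
| repeated cell and another on its $j$-line | one repeat and the other cell | $Q[d_jm_jt_h]$ | (ii) |

Since $p>4\gamma+3$, we have $8\gamma/(4\gamma+3p-3)>2\gamma/(p-1)$, so $n=o(M)$. Lemma 3 with $J=3$ bounds the squared Hellinger distances by
$$O(n^4v^2/M^3)=O\{(v/v^*)^{(4\gamma+3p-3)/(2\gamma)}\}=o(1).$$

Under hypothesis $h$ the CATE is constant on $h$-lines, so $\Psi_h=0$. For $l\ne h$, we have $\Psi_l\to1-\Pi[g_1^2]/\Pi[t_1^2]>1-\eta$. Finally, $f$ takes finitely many positive values, which depend only on $p$ and $\eta$. Choose $\kappa_0(p,\eta)$ so that they lie in $(1/\kappa_0,\kappa_0)$. ∎

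Under prior $j$, naming $j$ and reporting homogeneity both incur loss 1. The average risk is thus at least $1/p-o(1)$. This proves the naming lower bound in Theorem 1, with $\kappa_0(p)=\kappa_0(p,1/2)$. When $p\le4\gamma+3$ we have $r_N=r_D$, and Appendix B.1 suffices.

### B.4 Screening

We may suppose that $p>4\gamma+2$, since otherwise $r_S=r_D$. Then $r>r_S$ implies $n=o(M)$.

Give each 1-line a uniform pair $(b,\sigma)\in\{0,1\}\times\{-1,1\}$. Give each cell a variable $\zeta$ that is uniform on $\{1-\delta,1+\delta\}\subset(1/\kappa,\kappa)$. Set
$$f=\zeta^b,\qquad t^0=(1-\delta)(1-b)\sigma,\qquad t^1=(1-\delta)b\sigma/\zeta .$$

A connected list lies in one line. For odd $|T|$ both moments vanish. For even $|T|\ge2$,
$$\mu_0(T)=\tfrac12(1-\delta)^{|T|},\qquad\mu_1(T)=\tfrac12(1-\delta)^{|T|}\prod_cE(\zeta^{u_c}),$$
where $u_c$ counts the unmarked entries in cell $c$. These agree unless two unmarked entries share a cell. That requires a repeated cell and at least four entries.

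By Lemma 3 the squared Hellinger distance is $O\{n^4v^2/(KM^2)\}$, which tends to zero for $r>r_S$. Under hypothesis 0 we have $\Psi_1=0$. Under hypothesis 1 we have $\Psi_1\to1-1/E(1/\zeta)=\delta^2$. Whether or not covariate 1 is selected, the two losses sum to at least $\delta^2-o(1)$. The minimax risk is therefore at least $\delta^2/2-o(1)$. ∎

### B.5 Ranking and estimation

Fix $k\ge1$ and $\kappa'\in(1,\kappa)$, and let $e'_k$ and $q'$ be the quantities in (3) for $\kappa'$. Let $x_0,\dots,x_k$ be the extremal points of the degree $k$ Chebyshev polynomial on $[1/\kappa',\kappa']$. Let $\ell_i$ be the value at zero of the $i$th Lagrange basis polynomial for these points. Then
$$\sum_i\ell_i=1,\qquad\sum_i\ell_ix_i^m=0\quad(1\le m\le k),\qquad\sum_i|\ell_i|=1/e'_k .$$
The last identity follows by interpolating the Chebyshev polynomial, whose values at the $x_i$ alternate in sign, as do the $\ell_i$.

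Let $f$ equal $x_i$ with probability $\pi_i>0$, where the $\pi_i$ are chosen so that $E(f)=1$. Write $\ell_i^\pm$ for the positive and negative parts of $\ell_i$. Given $f=x_i$, let $\zeta_\pm$ be a uniform sign with probability $\epsilon\ell_i^\pm/(\pi_ix_i)$ and zero otherwise, where $\epsilon>0$ is small.

The moment $E(f^m\zeta_\pm^{\,l})$ vanishes for odd $l$. For even $l\ge2$ it equals $\epsilon\sum_i\ell_i^\pm x_i^{m-1}$, which is the same for both signs when $2\le m\le k+1$. On the other hand,
$$b_\pm\equiv E(f\zeta_\pm^2)=\epsilon(1/e'_k\pm1)/2 .$$
Put $b=\sqrt{b_+b_-}\le1$, and attach independent copies of $(f,\zeta_+,\zeta_-)$ to the classes of a single relation. For a covariate $j$, take
$$t_c^\pm=\{\zeta_\pm+(-1)^{c_j}\sqrt b\}/2 .$$

A connected list of length $m$ lies in one class. Each $\mu_\pm(T)$ is then the same linear combination of the moments $E(f^m\zeta_\pm^{\,l})$ with $l\le|T|\le m$. So Lemma 3 applies with $J=k+1$. As in (8),
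$$\frac{b_+}{b_++b}-\frac{b_-}{b_-+b}=\frac{\sqrt{b_+}-\sqrt{b_-}}{\sqrt{b_+}+\sqrt{b_-}}=q'^{\,k}.$$

*Estimation.* Let $s$ be a non-empty proper subset, attach the variables to cells, and take $j\notin s$. Then $\Psi_s\to b_\pm/(b_\pm+b)$. If $r>2\gamma/p$, then $n/K$ is polynomially small. The minimax absolute error is therefore at least $q'^{\,k}/2-o(1)$ whenever
$$nv^2(n/K)^{k+1}\to0,\qquad\text{that is,}\quad(k+1)\{rp/(2\gamma)-1\}>1-2r .$$
This holds for large $k$, which proves the estimation lower bound in Theorem 1. It also holds for the $k$ of Theorem 3, and letting $\kappa'\uparrow\kappa$ completes the proof of that theorem.

*Ranking.* We may suppose that $p>4\gamma+2$, since otherwise $r_R=r_D$. Attach the variables to 1-lines and take $j=1$. Then
$$\Psi_1\to\frac{b}{b_\pm+b},\qquad\Psi_l\to\frac{b_\pm}{b_\pm+b}\quad(l\ge2).$$
Covariate 1 is the least important under one hypothesis and the most important under the other, in each case by a margin tending to $q'^{\,k}$. If $r>2\gamma/(p-1)$, then $n/M$ is polynomially small, and $nv^2(n/M)^{k+1}\to0$ for some fixed $k$. The minimax risk is then at least $q'^{\,k}/2-o(1)$. This completes the proof of Theorem 1. ∎

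## C Adaptation and confounding

*Adaptation.* Suppose that the squared error in (A4) is $O_P(1/n)$. Fix a task and its tuning constants $\eta$ and $m$. Let $N_L$ be the largest value of $N$ in Lemma 2 among the task's statistics, so that $N_L\ge1/n$. Say that a dyadic $L\le n/\log^2n$ *qualifies* if $\hat D>N_L\log^3n$. Report homogeneity if no $L$ qualifies, and otherwise use the largest that does. This rule does not use $\gamma$ or $r$.

Statement (5) holds simultaneously on these $O(\log n)$ grids. By Lemma 2 and Chebyshev's inequality, with probability tending to one every statistic on every grid is within
$$(\|\theta_\emptyset\|\sqrt{N_L}+N_L)\log n$$
of its mean. By Jensen's inequality, $\|\theta_\emptyset\|^2\le2V+O_P(1/n)$ uniformly in $L$. Any qualifying $L$ therefore satisfies $V\ge cN_L\log^3n$. So none qualifies when $V=0$, and at a qualifying $L$ all sampling errors are $o_P(V)$.

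If $V\ge n^{-r}$ with $r$ below the exponent of the task, a dyadic $L$ of order $n^{r/(2\gamma)}\log n$ qualifies with probability tending to one. The selected grid is at least as fine, so Lemma 1 gives (6) on it. The arguments of Appendix A.3 for Steps 2–5 now apply unchanged.

*Confounding.* Let $X$ be uniform on the cube and put $u(x)=\sqrt{12v}\,(x_1-1/2)$, with $v$ small. Consider the trial with $Y=(2A-1)\xi$ and $E(\xi|X)=u/2$. It has $\tau=u$ and $V=v$.

Compare this with an observational study built from independent signs $\sigma(x)$ on a very fine grid. Given $X$, let $A$ and $Y\in\{-1,1\}$ be independent, with $E(2A-1|X)=\sigma/2$ and $E(Y|X)=\sigma u$. This study has $\tau=0$. The pseudo-outcome $2(2A-1)Y$ has conditional mean $u$, so its squared error is exactly $v$.

After averaging over $\sigma$, both studies give $(2A-1,Y)=(a,y)$ the conditional probability $(1+ayu/2)/4$. The two sample laws therefore agree unless two observations share a grid cell, and the probability of that can be made arbitrarily small. Detection is thus impossible if a squared pseudo-outcome error of size $v$ is allowed. ∎
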